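\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\TLap}{\mathrm{TLap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
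\newcommand{\Mask}{\mathsf{BlockNoise}}
\newcommand{\Aver}{\mathsf{ScaledAverages}}
\newcommand{\Proj}{\mathsf{ProjectedCenters}}
\newcommand{\Alg}{\mathsf{A}}

\title{The Sample Complexity of Differentially-Private $k$-Tuple Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kaplan, Mansour, Stemmer and Tsfadia (ICML 2021) reduced private clustering of well-separated data to the $k$-tuple clustering problem. Each record is an unordered set of $k$ points in $\R^d$, one from each of $k$ unknown balls whose distances exceed their radii by a factor $\Delta$. The task is to release $k$ centers that induce the correct partition. For constant $\Delta$, their algorithm uses $\tilde O(k\sqrt d/\eps^2)$ tuples, and later work reduced this to $\tilde O(\sqrt{kd}/\eps)$.

We determine the sample complexity of this problem under $(\eps,\delta)$-differential privacy up to a constant factor. For all $k\ge2$, $d\ge1$, $\Delta\ge5$, $\eps\le1$ and $\delta\le(\eps/k)^2$, it is
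\[
\Theta\left(\frac{\log(1/\delta)}{\eps}+\frac{\sqrt{k\log(1/\delta)}}{\eps}\left(\frac{\sqrt{\min\{d,\log k\}}}{\Delta}+\frac{\sqrt{\min\{d,\log(1/\eps)\}}}{\Delta^2}\right)\right).
\]
The algorithm runs in polynomial time, works for every $\delta\le1/2$, and needs no bounds on the locations or scales of the clusters. The constant $5$ can be replaced by any constant above $4$. Below $4$, the correct partition need not be unique.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} requires that no single record have much influence on the distribution of an algorithm's output. One general way to obtain it is to split the data into pieces, run a non-private procedure on each piece, and aggregate the answers privately \cite{NRS07}. The amount of data is then multiplied by the number of answers that the aggregator needs. When the procedure is a clustering algorithm, each answer is an unordered set of $k$ centers. Cohen, Kaplan, Mansour, Stemmer and Tsfadia \cite{CKMST21} isolated this aggregation step as a problem of its own, and applied it to stable $k$-means instances and to mixtures of separated Gaussians.

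\begin{definition}[informal, see Definition~\ref{def:problem}]
In \emph{$k$-tuple clustering} we receive $n$ unordered $k$-tuples of points in $\R^d$. Suppose that there are $k$ balls, each holding one point of every tuple, such that any two centers are at distance at least $\Delta$ times the larger of the two radii. We must then output $k$ points such that assigning every input point to its nearest output point recovers the $k$ clusters. Privacy with respect to replacing one tuple is required on all inputs.
\end{definition}

The main algorithm of \cite{CKMST21}, $\mathsf{PrivatekAverages}$, handles $\Delta=16$ with $\tilde O(kd/\eps^2)$ tuples, and a variant uses $\tilde O(k\sqrt d/\eps^2)$. The hidden factors include $\log^{3}(1/\delta)$ and $\log(\Lambda/r_{\min})$, where $\Lambda$ bounds the norms of the points and $r_{\min}$ is a lower bound on the radii. Their second algorithm uses $\tilde O(1/\eps)$ tuples, but needs $\Delta=\tilde\Omega(\sqrt k/\eps)$ even with advanced composition. The best later algorithm that we know of is based on $\mathsf{FriendlyCore}$ \cite{TCKMS22}. It releases the $k$ cluster averages with Gaussian noise, which takes $\tilde O(\sqrt{kd}/\eps)$ tuples when $\Delta$ is a large enough constant. We are not aware of a published lower bound for the problem.

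\begin{question}
How many tuples does private $k$-tuple clustering require, and how does this number decrease with the separation?
\end{question}

We answer this question up to a constant factor. Let
\begin{equation}\label{eq:nstar}
n^*:=\frac{\log(1/\delta)}{\eps}
+\frac{\sqrt{k\min\{d,\log k\}\log(1/\delta)}}{\eps\Delta}
+\frac{\sqrt{k\min\{d,\log(1/\eps)\}\log(1/\delta)}}{\eps\Delta^2}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
There is a universal constant $c>0$, and for every $\Delta_0>4$ there is a constant $C$, such that the following hold for all $k\ge2$, $d\ge1$, $\Delta\ge\Delta_0$, $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$.
\begin{enumerate}
\item If $n\ge C\Big(n^*+\frac{\sqrt{k\log(1/\beta)\log(1/\delta)}}{\eps\Delta}\Big)$, then a polynomial-time $(\eps,\delta)$-differentially private algorithm solves $k$-tuple clustering on $n$ tuples with probability at least $1-\beta$.
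\item If $\delta\le(\eps/k)^2$, then every $(\eps,\delta)$-differentially private algorithm that solves $k$-tuple clustering on $n$ tuples with probability at least $1/2$ has $n\ge c\,n^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For constant $\beta$ the two parts match. We note three consequences, for $\delta\le(\eps/k)^2$.
\begin{enumerate}
\item The sample complexity stays bounded as $d\to\infty$.
\item If $\eps\ge1/\mathrm{poly}(k)$, the third term of \eqref{eq:nstar} can be dropped. The second term grows as $\sqrt d$ until $d\approx\log k$, and then stops growing.
\item Once $\Delta\ge\max\{5,\sqrt k\}$, the sample complexity is $\Theta(\log(1/\delta)/\eps)$, whatever $d$ and $\eps$ are.
\end{enumerate}
\end{remark}

\subsection{Our Algorithms for the $k$-Tuple Problem}

Our first algorithm, $\Aver$, estimates the cluster averages. Its error, relative to the largest radius that the separation permits, is
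\[
O\left(\frac{\sqrt{k(d+\log(1/\beta))\log(1/\delta)}}{\eps n}\right)
\]
for all clusters simultaneously, and it tolerates a small constant fraction of arbitrary tuples. As in \cite{TCKMS22,AL22}, each tuple gets a weight that varies slowly with its agreement with the other tuples. We measure agreement on \emph{triples} of tuples, and label the points by a majority vote, in the manner of the self-correction argument of \cite{BLR93}. This gives a stable labeling for every $\Delta>4$.

The noise for a cluster must be proportional to its unknown distance from the other clusters. We average the logarithms of these distances, which has sensitivity $O(1/(n\Delta))$ on an unbounded domain. Scales and averages are both released by a mechanism that avoids a union bound over the $k$ clusters. For scalar queries such mechanisms are known \cite{SU16,DK22,GKM21}. We need one for vector-valued queries, and obtain it from their idea of repeatedly correcting the largest errors \cite{SU16,GKM21}.

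Our second algorithm, $\Proj$, runs $\Aver$ inside a random subspace. For centers that lie in a subspace, the nearest center to a point depends only on the projection of that point, so the other coordinates never have to be estimated. Random projection \cite{JL84} is standard in private clustering \cite{NSV16}, and projecting to dimension $O(\log(kn))$ already removes the polynomial dependence on $d$. The tight bound needs a smaller dimension, in which some tuples leave their balls. This is where the tolerance to arbitrary tuples is used.

\subsection{Our Lower Bounds}

A correct output may be far from every cluster and it is unordered, so it need not yield a good estimate of the cluster centers. We argue through volumes instead. Scatter the $k$ clusters at random in a cube of dimension $m\approx\min\{d,\log k\}$, subject to being separated. A correct output splits the cube into $k$ disjoint cells, so the product of these cells is a set of small volume in $\R^{km}$ that contains all the records. We prove that a private algorithm cannot produce such a set (Lemma~\ref{lem:density} and Claim~\ref{clm:high}). The proof is a fingerprinting argument \cite{BUV14,DSSUV15,CWZ23}. In place of the usual estimation error, it correlates the records with the Knothe map of a density built from the output, as in Gromov's proof of the isoperimetric inequality \cite{Kno57,Gro86}. This gives the second term of \eqref{eq:nstar}, including the factor $\sqrt{\min\{d,\log k\}}$.

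The third term comes from clusters that contain a net of a sphere, which forces the separating hyperplanes to have a margin. The first term comes from a packing argument \cite{HT10}.

\subsection{Other Related Work}

The closest lower bounds are those of Narayanan, Mirrokni and Esfandiari \cite{NME22} and Peter, Tsfadia and Ullman \cite{PTU24}. They show that locating one cluster in $\R^d$ to within $\lambda$ times its diameter requires $\tilde\Omega(\sqrt d/\lambda)$ points. The factor $\sqrt k/\Delta$ in \eqref{eq:nstar} reflects the same phenomenon. Those bounds hold up to logarithmic factors and concern outputs that are close to the data. We obtain the factor $\sqrt{\log(1/\delta)}/\eps$ by the group-privacy reduction of Steinke and Ullman \cite{SU16}.

Arbas, Ashtiani and Liaw \cite{AAL23} aggregate unordered lists of Gaussian components by adding noise to a single list, which requires the lists to be polynomially close to each other. Private algorithms for separated mixtures and for stable $k$-means instances appear in \cite{KSSU19,SSS20}. We study only the aggregation problem.

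\section{Preliminaries}

\subsection{Notation}

A $k$-tuple is an unordered multiset of $k\ge2$ points, and a database is a list $\cT=(X_1,\dots,X_n)$ of $k$-tuples. We write $\norm{\cdot}$ for the Euclidean norm, $B(c,r)$ for a closed ball, $\mathbf e_1$ for the first standard basis vector, and $x_+=\max\{x,0\}$. Logarithms are natural. Throughout, $\eps\in(0,1]$, $\delta,\beta\in(0,1/2]$, and
\[
L:=\log(1/\delta).
\]
Running times assume exact real arithmetic and exact sampling.

\subsection{Indistinguishability and Differential Privacy}

\begin{definition}[\cite{DMNS06}]
Random variables $V,V'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\Pr[V\in F]\le e^\eps\Pr[V'\in F]+\delta$ for every measurable $F$, and the same holds with $V,V'$ exchanged. Two databases are \emph{neighboring} if they differ in one position. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its outputs on neighboring databases are $(\eps,\delta)$-indistinguishable.
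\end{definition}

Indistinguishability is preserved by post-processing. We use the following standard facts; see \cite{DR14} for the first two.

\begin{fact}[Group privacy]\label{fact:group}
The outputs of an $(\eps,\delta)$-differentially private algorithm on databases that differ in at most $\ell$ positions are $(\ell\eps,\ \delta(e^{\ell\eps}-1)/\eps)$-indistinguishable.
\end{fact}

\begin{fact}[Adaptive composition]\label{fact:comp}
Consider two processes that each generate $s$ messages. Suppose that after every prefix that at least one of them can generate, their next messages are $(\eps,\delta)$-indistinguishable. Then the two transcripts are $(s\eps,s\delta)$-indistinguishable.
\end{fact}

\begin{fact}[Composition of Gaussian mechanisms \cite{BS16}]\label{fact:zcdp}
Suppose that in each of two processes, message $t$ is a vector $F_t$ plus independent noise $\cN(0,\sigma_t^2I)$, and that after every prefix the two values of $F_t$ are at distance at most $s_t$. If $\sum_ts_t^2/(2\sigma_t^2)\le\rho$, then the transcripts are $(\rho+2\sqrt{\rho L},\delta)$-indistinguishable.
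\end{fact}

\begin{fact}[Truncated Laplace noise \cite{GDGK20}]\label{fact:tlap}
There is a distribution $\TLap(\eps,\delta)$ supported in $[-2L/\eps,2L/\eps]$ such that, for $Z\sim\TLap(\eps,\delta)$ and $|x-x'|\le s$, the variables $x+sZ$ and $x'+sZ$ are $(\eps,\delta)$-indistinguishable.
\end{fact}

\subsection{Concentration Bounds}

\begin{fact}[Gaussian and Hoeffding bounds]\label{fact:conc}
Let $G\sim\cN(0,I_m)$ and $u>0$. Then $\Pr[\norm G>\sqrt m+u]\le e^{-u^2/2}$ and $\Pr[\norm G\notin[\sqrt m/2,2\sqrt m]]\le2e^{-m/4}$. If $V$ is a vector of independent standard Gaussians or of independent uniform signs, then $\Pr[\ip{w,V}>u\norm w]\le e^{-u^2/2}$ for every fixed $w$.
\end{fact}

\begin{fact}[Random projection {\cite[Lemma 5.3.2]{Ver18}}]\label{fact:jl}
Let the rows of $P\in\R^{m\times d}$ be an orthonormal basis of a uniformly random $m$-dimensional subspace, and let $\Pi=\sqrt{d/m}\,P$. For every unit vector $v$ and every $u>0$, we have $\Pr[\,|\norm{\Pi v}-1|>u]\le2e^{-c_0mu^2}$, where $c_0>0$ is universal.
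\end{fact}

\section{$k$-Tuple Clustering}

The next two definitions are from \cite{CKMST21}. We assume $\Delta>4$ everywhere except in Remark~\ref{rem:four}.

\begin{definition}[$\Delta$-far balls]
Balls $\cB=\{B_i=B(c_i,r_i)\}_{i=1}^k$ with distinct centers are \emph{$\Delta$-far} if $\norm{c_i-c_j}\ge\Delta\max\{r_i,r_j\}$ for all $i\ne j$. They \emph{partition} a tuple if it has exactly one point in each ball, and they partition a database if they partition all its tuples. We write $D_i=\min_{j\ne i}\norm{c_i-c_j}$, so that $r_i\le D_i/\Delta$.
\end{definition}

The \emph{cell} of $y_i$ in a tuple $Y=\{y_1,\dots,y_k\}$ is the set of points strictly closer to $y_i$ than to every other $y_j$. Cells are open, convex and pairwise disjoint.

\begin{definition}[$k$-tuple clustering]\label{def:problem}
Let $\cT$ be partitioned by $\Delta$-far balls $\cB$. A tuple $Y$ is \emph{correct} for $\cT$ if it can be ordered so that, for every $i$, all the points of $\cT$ in $B_i$ lie in the cell of $y_i$. An algorithm \emph{solves $k$-tuple clustering} on $n$ tuples with probability $p$ if, on every such database of size $n$, its output is correct with probability at least $p$. The failure symbol $\perp$ is never correct and has no cells.
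\end{definition}

For a tuple $X$ with distinct points and $x\in X$, let $s_X(x)$ be the distance from $x$ to the nearest other point of $X$.

\begin{definition}[matching]\label{def:match}
Tuples $X$ and $Z$ \emph{match} if each has distinct points and there is a bijection $\pi:X\to Z$ such that for every $x\in X$ and $z=\pi(x)$:
\begin{enumerate}
\item $z$ is the unique nearest point of $Z$ to $x$, and $x$ is the unique nearest point of $X$ to $z$;
\item $\norm{x-z}\le\frac4\Delta\min\{s_X(x),s_Z(z)\}$;
\item $|\log s_X(x)-\log s_Z(z)|\le\frac8\Delta$.
\end{enumerate}
The bijection is unique. We denote it by $\pi_{X,Z}$, and note that $\pi_{Z,X}=\pi_{X,Z}^{-1}$.
\end{definition}

\begin{proposition}\label{prop:match}
Let $X,Z$ be partitioned by $\Delta$-far balls $\cB$, with $x_i,z_i\in B_i$. Then $X$ and $Z$ match, $\pi_{X,Z}(x_i)=z_i$, and $D_i/2\le s_X(x_i)\le3D_i/2$.
\end{proposition}
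\begin{proof}
For $j\ne i$, the distance between a point of $B_i$ and a point of $B_j$ lies in $(1\pm2/\Delta)\norm{c_i-c_j}$. Hence $s_X(x_i),s_Z(z_i)\in(1\pm2/\Delta)D_i$. Also $\norm{x_i-z_i}\le2D_i/\Delta<(1-2/\Delta)D_i$. These bounds give the first two conditions. The third follows from $\log\frac{\Delta+2}{\Delta-2}\le\frac4{\Delta-2}\le\frac8\Delta$.
\end{proof}

Matchings are defined without reference to $\cB$. Hence the partition into clusters, and the notion of a correct output, do not depend on the choice of $\cB$.

\begin{remark}[The threshold $4$]\label{rem:four}
Take a regular $2k$-gon with unit sides, $k\ge3$, and the two tuples formed by its even and its odd vertices. The balls whose diameters are every second side are $4\cos^2(\pi/(2k))$-far and partition both tuples. The two ways of choosing these sides give different clusters. So for every $\Delta<4$ and large $k$, the partition is not unique. In particular, the condition $\Delta>3$ for uniqueness in \cite{CKMST21} has to be strengthened. Their algorithms assume a larger separation and are not affected.
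\end{remark}

\subsection{A Stable Labeling}\label{sec:label}

In this subsection $\cT=(X_1,\dots,X_n)$ is an arbitrary database. A triple $(X,X',X'')$ is \emph{consistent} if its members match pairwise and $\pi_{X',X''}\circ\pi_{X,X'}=\pi_{X,X''}$. For any tuple $X$, not necessarily in $\cT$, let
\[
q_\cT(X)=\frac{|\{(u,v)\in[n]^2:(X,X_u,X_v)\text{ is not consistent}\}|}{n^2}.
\]
We call $X$ \emph{central} for $\cT$ if $q_\cT(X)\le1/10$. Given tuples $X,X'$, an index $u$ such that $X_u$ matches both of them \emph{votes} for the bijection $\pi_{X_u,X'}\circ\pi_{X,X_u}$ from $X$ to $X'$.

\begin{proposition}\label{prop:vote}
For any two central tuples $X,X'$, some bijection $\hat\pi_{X,X'}$ receives at least $4n/5$ votes. Moreover:
\begin{enumerate}
\item $\hat\pi_{X',X''}\circ\hat\pi_{X,X'}=\hat\pi_{X,X''}$ for all central $X,X',X''$.
\item If $x'=\hat\pi_{X,X'}(x)$, then $\norm{x-x'}\le\frac4\Delta(s_X(x)+s_{X'}(x'))$ and $|\log s_X(x)-\log s_{X'}(x')|\le\frac{16}\Delta$.
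\end{enumerate}
\end{proposition}
\begin{proof}
For at least $4n^2/5$ pairs $(u,v)$, both $(X,X_u,X_v)$ and $(X',X_u,X_v)$ are consistent. Fix $v$ for which this holds for at least $4n/5$ indices $u$. For each such $u$,
\[
\pi_{X_v,X'}\circ\pi_{X,X_v}=\pi_{X_v,X'}\circ\pi_{X_u,X_v}\circ\pi_{X,X_u}=\pi_{X_u,X'}\circ\pi_{X,X_u}.
\]
So all these indices vote for the same bijection.

Three subsets of $[n]$ of size at least $4n/5$ intersect. Hence some $u$ votes for all three bijections in Item~1, and the identity follows by cancelling $\pi_{X',X_u}\circ\pi_{X_u,X'}$. For Item~2, take any $u$ that votes for $\hat\pi_{X,X'}$. The points $x,x'$ are matched to the same point of $X_u$, so Definition~\ref{def:match} and the triangle inequality apply.
\end{proof}

\begin{definition}[weights, averages and scales]\label{def:stats}
Let $w_\cT(X)=\min\{1,(2-40q_\cT(X))_+\}$ and $W=\sum_uw_\cT(X_u)$. Thus the weight is $1$ if $q_\cT(X)\le1/40$, and $0$ if $q_\cT(X)\ge1/20$. If $W>0$, let the \emph{anchor} $X^*$ be the first tuple of positive weight, and order it arbitrarily as $x^*_1,\dots,x^*_k$. Label every central tuple $X$ by $X(i):=\hat\pi_{X^*,X}(x^*_i)$. Summing over the tuples of positive weight, set
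\[
a_i=\frac1W\sum_uw_\cT(X_u)\,X_u(i),\qquad
\lambda_i=\frac1W\sum_uw_\cT(X_u)\log s_{X_u}(X_u(i)).
\]
\end{definition}

By Proposition~\ref{prop:vote}, $\hat\pi_{X,X'}(X(i))=X'(i)$ for all central $X,X'$. Hence the numbers $\log s_X(X(i))$, over central $X$, lie in an interval of length $16/\Delta<4$, which also contains $\lambda_i$. Therefore
\begin{equation}\label{eq:diam}
|\log s_X(X(i))-\lambda_i|\le4
\qquad\text{and}\qquad
\norm{X(i)-X'(i)}\le8e^4e^{\lambda_i}/\Delta .
\end{equation}

\begin{proposition}[Stability]\label{prop:stable}
Let $\cT,\cT'$ be neighboring databases of size $n\ge40$, mark the quantities of $\cT'$ by primes, and let $\xi=10^5/(n\Delta)$. Then $|W-W'|\le82$. If $W,W'\ge n/2$, then for a suitable order of the anchor of $\cT'$ and for all $i$,
\[
|\lambda_i-\lambda_i'|\le\xi\qquad\text{and}\qquad\norm{a_i-a_i'}\le\xi e^{\lambda_i}.
\]
\end{proposition}
\begin{proof}
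For every $X$ we have $|q_\cT(X)-q_{\cT'}(X)|\le2/n$, so its weight changes by at most $80/n$. Let $\mu$ be the measure that puts mass $w_\cT(X_u)$ on $X_u$ for each $u$, and define $\mu'$ likewise. The common positions contribute at most $80$ to $\norm{\mu-\mu'}_1$, and the remaining position contributes at most $2$. Hence $|W-W'|\le82$. If $W,W'\ge n/2$, then $\norm{\mu/W-\mu'/W'}_1\le164/W$, so the two normalized measures are at total variation distance at most $164/n$.

Let $\cC$ be the union of their supports. Since $1/20+2/n\le1/10$, every tuple in $\cC$ is central for both databases. For $X,X'\in\cC$, the winning bijection in $\cT$ gets at least $4n/5-1>n/5$ votes in $\cT'$, so it also wins there. Order the anchor of $\cT'$ by the labels it has in $\cT$. By Item~1 of Proposition~\ref{prop:vote}, the two labelings then agree on all of $\cC$.

The means of a function under two distributions differ by at most their total variation distance times the diameter of its range. Thus $|\lambda_i-\lambda_i'|\le\frac{164}n\cdot\frac{16}\Delta\le\xi$, and \eqref{eq:diam} gives $\norm{a_i-a_i'}\le\frac{164}n\cdot\frac{8e^4e^{\lambda_i}}\Delta\le\xi e^{\lambda_i}$.
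\end{proof}

\section{Our Algorithms}

Section~\ref{sec:mask} describes the noise mechanism. Section~\ref{sec:aver} applies it to the quantities of Definition~\ref{def:stats}. Section~\ref{sec:proj} adds the projection and proves the first part of Theorem~\ref{thm:main}.

\subsection{Algorithm $\Mask$}\label{sec:mask}

Let $K_t=\lfloor k/8^t\rfloor$, and let $J$ be the first index with $K_J=0$. For $v=(v_1,\dots,v_k)\in(\R^m)^k$ and $t\ge1$, let $\tau_t(v)$ be the $(K_t+1)$-st largest of $\norm{v_1},\dots,\norm{v_k}$, and let $\tau_0(v)=0$. In particular, $\tau_J(v)=\max_i\norm{v_i}$. Define the shrinkage map $S_t$ by
\[
S_t(v)_i=\left(1-\frac{\tau_t(v)}{\norm{v_i}}\right)_+v_i,\qquad\text{with }S_t(v)_i=0\text{ if }v_i=0.
\]

\begin{algorithm}[$\Mask$]\

\noindent Input: A vector $b\in(\R^m)^k$, a sensitivity bound $\xi>0$, and privacy parameters $\eps,\delta$.

\noindent Operation:
\begin{enumerate}
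\item Let $\sigma=12\xi\sqrt{kL}/\eps$ and $y^0=0$.
\item For $t=0,\dots,J-1$, draw $G^t\sim\cN(0,I_{mk})$ and let $y^{t+1}=y^t+S_t(b-y^t)+2^{-t}\sigma G^t$.
\item Output $y^J$.
\end{enumerate}
\end{algorithm}

\subsubsection{Properties of $\Mask$}

The algorithm is symmetric: permuting the blocks of $b$ permutes the output in the same way, in distribution.

\begin{claim}[Privacy]\label{clm:maskpriv}
If $\max_i\norm{b_i-b_i'}\le\xi$, then the outputs on $b$ and $b'$ are $(\eps,\delta)$-indistinguishable.
\end{claim}
\begin{proof}
Fix $y^t$, and let $v=b-y^t$ and $v'=b'-y^t$. Then $|\tau_t(v)-\tau_t(v')|\le\xi$. The map $(x,\tau)\mapsto(1-\tau/\norm x)_+x$ is $1$-Lipschitz in $\tau$. It is also $1$-Lipschitz in $x$, being the identity minus the projection onto the convex set $B(0,\tau)$. Hence $S_t(v)$ and $S_t(v')$ differ by at most $2\xi$ in each block. Each of them has at most $K_t$ nonzero blocks, so $\norm{S_t(v)-S_t(v')}^2\le8\xi^2k8^{-t}$. Fact~\ref{fact:zcdp} applies with
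\[
\rho=\sum_{t\ge0}\frac{8\xi^2k8^{-t}}{2\sigma^24^{-t}}=\frac{8\xi^2k}{\sigma^2}=\frac{\eps^2}{18L},
\]
and $\rho+2\sqrt{\rho L}\le\eps$.
\end{proof}

\begin{claim}[Accuracy]\label{clm:maskacc}
With probability at least $1-\beta$,
\[
\max_i\norm{y_i^J-b_i}=O\big(\xi\sqrt{k(m+\log(1/\beta))L}/\eps\big).
\]
\end{claim}
\begin{proof}
Let $v^t=b-y^t$. Every block of $v^t-S_t(v^t)$ has norm at most $\tau_t(v^t)$. Hence $\norm{v_i^{t+1}}\le\tau_t(v^t)+2^{-t}\sigma\norm{G_i^t}$ for all $i$, and so
\[
\tau_{t+1}(v^{t+1})\le\tau_t(v^t)+2^{-t}\sigma\,\tau_{t+1}(G^t).
\]
Let $u_t=\sqrt{2\log(16^{t+1}/\beta)}$. By Fact~\ref{fact:conc}, the expected number of blocks with $\norm{G_i^t}>\sqrt m+u_t$ is at most $k\beta16^{-t-1}$. Since $K_{t+1}+1>k8^{-t-1}$, Markov's inequality gives $\Pr[\tau_{t+1}(G^t)>\sqrt m+u_t]\le\beta2^{-t-1}$. With probability at least $1-\beta$ none of these events occurs. In that case
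\[
\tau_J(v^J)\le\sigma\sum_{t\ge0}2^{-t}(\sqrt m+u_t)=O\big(\sigma\sqrt{m+\log(1/\beta)}\big).\qedhere
\]
\end{proof}

\subsection{Algorithm $\Aver$}\label{sec:aver}

\begin{algorithm}[$\Aver$]\

\noindent Input: A database $\cT$ of $n$ $k$-tuples in $\R^d$, privacy parameters $\eps,\delta$, and $\Delta>4$.

\noindent Operation: Let $\xi=10^5/(n\Delta)$, and draw independent $Z_1,Z_2\sim\TLap(\eps/4,\delta/4)$.
\begin{enumerate}
\item Compute $W$. If $W+82Z_1<3n/4$, output $\perp$ and halt.
\item Compute $a_1,\dots,a_k$ and $\lambda=(\lambda_1,\dots,\lambda_k)$ as in Definition~\ref{def:stats}.
\item Let $\tilde\lambda=\Mask(\lambda,\xi,\eps/4,\delta/4)$, with blocks of dimension $1$.
\item Let $M=\max_i|\tilde\lambda_i-\lambda_i|$. If $M+\xi Z_2>2$, output $\perp$ and halt.
\item Let $\tilde b=\Mask\big((e^{-\tilde\lambda_i}a_i)_{i=1}^k,\ e^3\xi,\ \eps/4,\ \delta/4\big)$.
\item Output the unordered tuple $\{e^{\tilde\lambda_i}\tilde b_i\}_{i=1}^k$.
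\end{enumerate}
\end{algorithm}

\subsubsection{Properties of $\Aver$}

Let $h=24L/\eps$. Since $\log(4/\delta)\le3L$, we always have $|Z_1|,|Z_2|\le h$. We run the algorithm only when $n\ge10^5h$, in which case $82h\le n/1000$ and $\xi\le\xi h\le1/4$.

\begin{theorem}[Privacy of $\Aver$]\label{thm:averpriv}
For $n\ge10^5h$, Algorithm $\Aver$ is $(\eps,\delta)$-differentially private.
\end{theorem}
\begin{proof}
Fix neighboring $\cT,\cT'$. If neither can pass Step~1, both outputs are $\perp$. Otherwise, Proposition~\ref{prop:stable} gives $W,W'\ge3n/4-82h-82\ge n/2$. The output is unordered and $\Mask$ is symmetric, so the output distribution does not depend on the order of the anchor. We may therefore use the order from Proposition~\ref{prop:stable}.

The output is a function of four messages: the decision in Step~1, the vector $\tilde\lambda$, the decision in Step~4, and the vector $\tilde b$. Messages after a halt are taken to be $\perp$. By Fact~\ref{fact:comp}, it suffices to show that each is $(\eps/4,\delta/4)$-indistinguishable given the previous ones.

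For the first message this follows from Fact~\ref{fact:tlap}, and for the second from Claim~\ref{clm:maskpriv}. For a fixed $\tilde\lambda$ we have $|M-M'|\le\xi$, so Fact~\ref{fact:tlap} covers the third. Finally, suppose that at least one execution can pass Step~4 with this $\tilde\lambda$. Then $M\le2+\xi h+\xi\le3$, and so
\[
\norm{e^{-\tilde\lambda_i}a_i-e^{-\tilde\lambda_i}a_i'}\le e^{\lambda_i-\tilde\lambda_i}\xi\le e^3\xi\qquad\text{for all }i.
\]
Thus Claim~\ref{clm:maskpriv} covers the fourth message.
\end{proof}

\begin{theorem}[Utility of $\Aver$]\label{thm:averutil}
There is a universal constant $C_1$ such that the following holds. Let $\zeta\in[0,1/80]$, and suppose that $\Delta$-far balls $\cB$ partition all but at most $\zeta n$ tuples of $\cT$. Let $\bar a_i$ be the average of the points that the partitioned tuples have in $B_i$. If
\[
n\ge C_1\left(\frac L\eps+\frac{\sqrt{kL\log(1/\beta)}}{\eps\Delta}\right),
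\]
then with probability at least $1-\beta$ the output is a tuple $\{y_1,\dots,y_k\}$ such that, for all $i$,
\[
\norm{y_i-\bar a_i}\le C_1\left(\zeta+\frac{\sqrt{k(d+\log(1/\beta))L}}{\eps n}\right)\frac{D_i}\Delta .
\]
\end{theorem}
\begin{proof}
Call a tuple \emph{good} if $\cB$ partitions it. By Proposition~\ref{prop:match}, every triple of good tuples is consistent. A good tuple therefore has $q_\cT\le2\zeta\le1/40$ and weight $1$. Hence $W\ge79n/80$, and Step~1 passes.

For two good tuples, every good index votes for the bijection that preserves the balls, so this bijection wins. After renumbering the balls, $X(i)\in B_i$ for all good $X$. By \eqref{eq:diam} and Proposition~\ref{prop:match}, $e^{\lambda_i}\le\frac32e^4D_i$. The other tuples carry at most a $2\zeta$ fraction of the weight, so \eqref{eq:diam} gives $\norm{a_i-\bar a_i}=O(\zeta D_i/\Delta)$.

Apply Claim~\ref{clm:maskacc} to Steps~3 and~5, each with failure probability $\beta/2$. In Step~3 we get $M=O(\xi\sqrt{kL\log(1/\beta)}/\eps)$, which is at most $1$ if $C_1$ is large enough. Then Step~4 passes, and $e^{\tilde\lambda_i}=O(D_i)$. Step~5 gives
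\[
\norm{y_i-a_i}=e^{\tilde\lambda_i}\norm{\tilde b_i-e^{-\tilde\lambda_i}a_i}
=O\left(\frac{D_i}{n\Delta}\cdot\frac{\sqrt{k(d+\log(1/\beta))L}}\eps\right).
\]
The triangle inequality completes the proof.
\end{proof}

\begin{remark}[Comparison with $\mathsf{PrivatekAverages}$]
Take $\zeta=0$ and $\Delta=16$. The balls $B(\bar a_i,D_i/8)$ are $7$-far and partition $\cT$. So in the terminology of \cite{CKMST21}, $\Aver$ is an averages-estimator with $r_{\min}=0$, no bound $\Lambda$, and $\alpha=O(\sqrt{k(d+\log(1/\beta))L}/(\eps n))$. Their theorem has $\alpha=\tilde O(kd/(\eps^2n))$. One feature of their algorithm is not retained: its noise adapts to the actual radii, down to $r_{\min}$, whereas ours is proportional to $D_i/\Delta$.
\end{remark}

\subsection{Algorithm $\Proj$}\label{sec:proj}

Fix $\Delta_0>4$, and fix $\eta\in(0,1/2)$ such that
\[
\frac{1+\eta}{(1-\eta)\Delta_0}+2\eta<\frac14 .
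\]
Let $\zeta=\min\{1/80,\eta/C_1\}$, and let $C_2$ be a large enough constant depending on $\eta$ and $\zeta$. In this subsection, hidden constants may depend on $\Delta_0$.

\begin{algorithm}[$\Proj$]\

\noindent Input: A database $\cT$ of $n$ $k$-tuples in $\R^d$, parameters $\eps,\delta,\beta$, and $\Delta\ge\Delta_0$.

\noindent Operation:
\begin{enumerate}
\item Let $\Delta'=\frac{1-\eta}{1+\eta}\Delta$ and $m=\min\big\{d,\ \lceil C_2(\log(k/\beta)+\min\{d,\log n\}/\Delta^2)\rceil\big\}$.
\item Draw $P\in\R^{m\times d}$ and $\Pi=\sqrt{d/m}\,P$ as in Fact~\ref{fact:jl}. Apply $\Pi$ to all points of $\cT$ to get $\Pi\cT$.
\item Run $\Aver(\Pi\cT,\eps,\delta,\Delta')$. If it returns $\perp$, output $\perp$. If it returns $\{y_i'\}_{i=1}^k$, output $\{\sqrt{m/d}\,P^{\top}y_i'\}_{i=1}^k$.
\end{enumerate}
\end{algorithm}

\subsubsection{Properties of $\Proj$}

\begin{theorem}[Privacy of $\Proj$]\label{thm:projpriv}
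For $n\ge10^5h$, Algorithm $\Proj$ is $(\eps,\delta)$-differentially private.
\end{theorem}
\begin{proof}
The matrix $\Pi$ is independent of the data and acts on each tuple separately. Since $\Delta'>4$, Theorem~\ref{thm:averpriv} applies for every fixed $\Pi$.
\end{proof}

\begin{theorem}[Utility of $\Proj$]\label{thm:projutil}
There is a constant $C=C(\Delta_0)$ such that, if $n\ge C\big(n^*+\sqrt{kL\log(1/\beta)}/(\eps\Delta)\big)$, then $\Proj$ solves $k$-tuple clustering with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Let $\cT$ be partitioned by $\Delta$-far balls $\cB$. Consider the following events over $\Pi$.
\begin{itemize}
\item[$E_1$:] $\norm{\Pi(c_i-c_j)}\ge(1-\eta)\norm{c_i-c_j}$ for all $i\ne j$.
\item[$E_2$:] In all but at most $\zeta n$ tuples, for every $i$, the point $x\in B_i$ has $\norm{\Pi(x-c_i)}\le(1+\eta)D_i/\Delta$.
\item[$E_3$:] For every $i$, every input point $x\in B_i$ has $\norm{\Pi(x-c_i)}\le(1+\eta\Delta)D_i/\Delta$.
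\end{itemize}
If $m=d$, then $\Pi$ is an isometry and all three hold. Suppose $m<d$. By Fact~\ref{fact:jl}, $E_1$ fails with probability at most $k^2e^{-c_0\eta^2m}$. By the same fact and Markov's inequality, $E_2$ fails with probability at most $(2k/\zeta)e^{-c_0\eta^2m}$. If $\log n\le d$, then $\Delta^2m\ge C_2\log(kn/\beta)$, and $E_3$ fails with probability at most $2kne^{-c_0\eta^2\Delta^2m}$. If $\log n>d$, then the operator norm of $\Pi$ is $\sqrt{d/m}\le\Delta/\sqrt{C_2}\le\eta\Delta$, and $E_3$ always holds. So for large $C_2$, all three events hold with probability at least $1-\beta/2$. Fix such a $\Pi$.

We next check that $n$ is large enough for dimension $m$. From $\log n\le\log k+\log(1/\eps)+\eps n/k$ we get
\[
m+\log(2/\beta)=O\left(\min\{d,\log k\}+\frac{\min\{d,\log(1/\eps)\}}{\Delta^2}+\log(1/\beta)+\frac{\eps n}k\right).
\]
Since $\Delta'\ge\Delta/3$ and $L/\eps\le n/C$, it follows that
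\begin{equation}\label{eq:enough}
\frac{\sqrt{k(m+\log(2/\beta))L}}{\eps\Delta'}
=O\left(n^*+\frac{\sqrt{kL\log(1/\beta)}}{\eps\Delta}+\sqrt{\frac{nL}\eps}\right)=O\left(\frac n{\sqrt C}\right).
\end{equation}
We take $C$ so large that this is at most $\eta n/C_1$, and that $n$ meets the condition of Theorem~\ref{thm:averutil} with $\Delta'$ and $\beta/2$.

Let $c_i'=\Pi c_i$ and $D_i'=\min_{j\ne i}\norm{c_i'-c_j'}$. By $E_1$, $D_i'\ge(1-\eta)D_i$. The balls $B(c_i',D_i'/\Delta')$ are $\Delta'$-far, and by $E_2$ they partition all but at most $\zeta n$ tuples of $\Pi\cT$. Let $\gamma=1/\Delta'+2\eta<1/4$. By Theorem~\ref{thm:averutil} and \eqref{eq:enough}, with probability at least $1-\beta/2$,
\[
\norm{y_i'-c_i'}\le\left(\frac1{\Delta'}+\frac{C_1\zeta}{\Delta'}+\eta\right)D_i'\le\gamma D_i'\qquad\text{for all }i.
\]
By $E_3$, every input point $x\in B_i$ also satisfies $\norm{\Pi x-c_i'}\le\gamma D_i'$. So for $j\ne i$,
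\[
\norm{\Pi x-y_i'}\le2\gamma\norm{c_i'-c_j'}<(1-2\gamma)\norm{c_i'-c_j'}\le\norm{\Pi x-y_j'}.
\]
Finally, the output points $y_j=\sqrt{m/d}\,P^\top y_j'$ satisfy
\[
\norm{x-y_j}^2=\tfrac md\norm{\Pi x-y_j'}^2+\norm x^2-\norm{Px}^2 .
\]
The last two terms do not depend on $j$, so $x$ lies in the cell of $y_i$.
\end{proof}

\begin{remark}[Run time of $\Proj$]
Drawing and applying $\Pi$ takes time $O(dm^2+nkdm)$. Computing all matchings takes time $O(n^2k^2m)$, and checking all triples takes time $O(n^3k)$. These dominate the remaining steps. Together with Theorems~\ref{thm:projpriv} and~\ref{thm:projutil}, this proves the first part of Theorem~\ref{thm:main}.
\end{remark}

\section{Lower Bounds}

In this section we prove the second part of Theorem~\ref{thm:main}. Fix $\Delta>4$, $\delta\le(\eps/k)^2$, and an $(\eps,\delta)$-differentially private algorithm $\Alg$ that solves $k$-tuple clustering on $n$ tuples with probability $1/2$. Note that $\log k$ and $\log(1/\eps)$ are both at most $L/2$. All hidden constants are universal. For $m\le d$, we view $\R^m$ as a coordinate subspace of $\R^d$. The output of $\Alg$ need not lie in this subspace.

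\subsection{Preliminaries}

\begin{claim}[The first term]\label{clm:pack}
$n>L/(2\eps)$.
\end{claim}
\begin{proof}
For $j\ge0$, let $\cT_j$ consist of $n$ copies of the tuple $\{(jk+i)\mathbf e_1\}_{i=1}^k$. It is partitioned by $\Delta$-far balls. Let $F_j$ be the set of outputs that are correct for it. If $Y\in F_j\cap F_{j'}$ with $j<j'$, then every cell of $Y$ contains a point of each of the two tuples. By convexity, every cell contains $(jk+k+\frac12)\mathbf e_1$, which is impossible for $k\ge2$. So the sets $F_j$ are disjoint, and $\inf_j\Pr[\Alg(\cT_0)\in F_j]=0$. Fact~\ref{fact:group} now gives $1/2\le\delta(e^{n\eps}-1)/\eps$. Hence $e^{n\eps}>\eps/(2\delta)\ge\delta^{-1/2}$.
\end{proof}

If $k<10^6$, then $n^*=O(L/\eps)$ and we are done. From now on, assume $k\ge10^6$.

Let $\ell=\lfloor L/(2\eps)\rfloor\ge L/(4\eps)$. Split the $n$ positions into $t=\lceil n/\ell\rceil$ nonempty groups of size at most $\ell$. Claim~\ref{clm:pack} gives $n>\ell$, and therefore
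\begin{equation}\label{eq:groups}
t\ge2\qquad\text{and}\qquad n\ge\frac{t\ell}2\ge\frac{tL}{8\eps}.
\end{equation}

All our hard instances have the following form. We draw a parameter $\theta\in\R^N$ and, independently, i.i.d.\ noise vectors $g_1,\dots,g_t\in\R^N$. The \emph{records} are $z_j=\theta+g_j$, and we write $z=(z_1,\dots,z_t)$. The tuple at a position of group $j$ is a fixed function of that position and of $z_j$. We let $Y$ be the output of $\Alg$ on the resulting database. Given $z$, the output $Y$ is independent of $\theta$.

\begin{claim}[Rare events stay rare]\label{clm:rare}
Let $j\ne j'$. Let $F$ be a measurable set of quadruples such that, for every fixed $(\theta,x,y)$, a fresh noise vector $g$ satisfies $\Pr[(\theta,x,y,g)\in F]\le\delta$. Then $\Pr[(\theta,z_{j'},Y,g_j)\in F]\le2/k$.
\end{claim}
\begin{proof}
Let $Y'$ be the output of $\Alg$ when the record $z_j$ is replaced by a copy of $z_{j'}$. Then $g_j$ is independent of $(\theta,z_{j'},Y')$, so the event has probability at most $\delta$ with $Y'$ in place of $Y$. The two databases differ in at most $\ell$ positions, and $e^{\ell\eps}\le\delta^{-1/2}$. Apply Fact~\ref{fact:group} for every fixed $(\theta,g_1,\dots,g_t)$ and average. This bounds the probability by $\delta^{1/2}+\delta^{1/2}/\eps\le2/k$.
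\end{proof}

Since $Y$ is unordered, we use a record to tell which cell belongs to which cluster. When $Y$ is correct, all records give the same answer. To express this, let $S$ be an event determined by $(z,Y)$. We say that an object computed measurably from $Y$ and a single record is \emph{common on $S$} if, whenever $S$ occurs, it has the same value for all $t$ records. In each instance below, $S$ is the event that the $k$ planted clusters lie in $k$ distinct cells of $Y$.

\subsection{A Fingerprinting Lemma for Densities}

Let $\cD\subset\R^N$ be a compact set of positive volume that meets every axis-parallel line in finitely many intervals. For $\nu\in[N]$, let $I_\nu(\theta_{-\nu})$ be the number of intervals on the line obtained by fixing all coordinates except the $\nu$-th. We say that $\cD$ has \emph{boundary ratio at most $\kappa$} if
\[
\int I_\nu(\theta_{-\nu})\,d\theta_{-\nu}\le\kappa\cdot\vol(\cD)\qquad\text{for every }\nu.
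\]
Let $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $p(x)=0$ elsewhere. This is an even, continuously differentiable probability density, and $\int_{-1}^1(p')^2/p=\pi^2$.

The next lemma says that a density computed from the private output cannot be large at the parameter.

\begin{lemma}\label{lem:density}
Let $N\le kL$. Let $\theta$ be uniform on a set $\cD$ of boundary ratio at most $\kappa$, and let the noise coordinates be i.i.d.\ with density $p$. Let $\varphi$ be a bounded probability density on $\R^N$ with bounded support, computed from $Y$ and a single record, and common on $S$. Then
\[
\E\big[\one_S\,\varphi(\theta)^{1/N}\big]\le\kappa+9t\sqrt{L/N}.
\]
\end{lemma}
\begin{proof}
Let $\Phi_\nu$ be the marginal density of the first $\nu$ coordinates under $\varphi$, with $\Phi_0=1$. Let $\varphi_\nu=\Phi_\nu/\Phi_{\nu-1}$, taken to be $0$ where the denominator vanishes. The Knothe map $f:\R^N\to[0,1]^N$ of $\varphi$ is
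\[
f_\nu(\theta)=\int_{-\infty}^{\theta_\nu}\varphi_\nu(\theta_1,\dots,\theta_{\nu-1},x)\,dx .
\]
Thus $f_\nu$ is absolutely continuous in $\theta_\nu$, with derivative $\varphi_\nu$. Almost everywhere $\prod_\nu\varphi_\nu=\varphi$, and the law of $\theta$ given $(z,Y)$ has a density. So by the AM--GM inequality,
\begin{equation}\label{eq:amgm}
N\,\E\big[\one_S\,\varphi(\theta)^{1/N}\big]\le\sum_\nu\E[\one_S\,\varphi_\nu(\theta)].
\end{equation}

The density of $z$ given $\theta$ is $H(\theta,z)=\prod_{j,\nu}p(z_{j,\nu}-\theta_\nu)$. Let $\psi_j\in\R^N$ have coordinates $\psi_{j,\nu}=(p'/p)(g_{j,\nu})$. Where $H>0$ we have $-\partial H/\partial\theta_\nu=H\sum_j\psi_{j,\nu}$, and where $H=0$ this derivative vanishes. Fix $(z,Y)$ for which $S$ occurs; this fixes $\varphi$ and $f$. Fix also $\theta_{-\nu}$, and let $[a,b]$ be one of the intervals of $\cD$ on the corresponding line. Integration by parts and $0\le f_\nu\le1$ give
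\[
\int_a^b\varphi_\nu H\,d\theta_\nu\le H\big|_{\theta_\nu=b}+\int_a^bf_\nu H\sum_j\psi_{j,\nu}\,d\theta_\nu .
\]
Multiply by $\one_S/\vol(\cD)$ and sum over the intervals. Then average over $Y$ given $z$, and integrate over $z$ and $\theta_{-\nu}$. Since $\int H(\theta,z)\,dz=1$ for every $\theta$, the boundary terms contribute at most $\kappa$. Summing over $\nu$, we obtain
\begin{equation}\label{eq:parts}
\sum_\nu\E[\one_S\,\varphi_\nu(\theta)]\le N\kappa+\sum_{j=1}^t\E[\one_S\ip{f(\theta),\psi_j}].
\end{equation}

It remains to bound the $j$-th summand. Since $\varphi$ is common on $S$, we may compute $f$ from $Y$ and a record $z_{j'}$ with $j'\ne j$. The coordinates of $\psi_j$ are independent and symmetric. Conditioning on their absolute values and using Fact~\ref{fact:conc}, we get
\[
\Pr\big[\ip{w,\psi_j}>\sqrt{2L}\,\norm{\psi_j}\big]\le\delta\qquad\text{for every fixed }w\in[0,1]^N.
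\]
By Claim~\ref{clm:rare}, the event $\ip{f(\theta),\psi_j}>\sqrt{2L}\norm{\psi_j}$ has probability at most $2/k$. On that event we use $\ip{f(\theta),\psi_j}\le\sqrt N\norm{\psi_j}$. Since $\E\norm{\psi_j}^2=\pi^2N$ and $N\le kL$, the Cauchy--Schwarz inequality yields
\[
\E[\one_S\ip{f(\theta),\psi_j}]\le\pi\sqrt N\left(\sqrt{2L}+\sqrt{2N/k}\right)\le9\sqrt{NL}.
\]
Substituting this into \eqref{eq:parts} and \eqref{eq:amgm} proves the lemma.
\end{proof}

\subsection{The Second Term}

We first treat one-dimensional instances, in which the clusters move in pairs. Let $k'=\lfloor k/2\rfloor$.

\begin{claim}[Clusters on a line]\label{clm:line}
For every $d\ge1$, we have $n=\Omega(\sqrt{kL}/(\eps\Delta))$.
\end{claim}
\begin{proof}
Let $N=k'$ and $\cD=[0,8\Delta]^N$, which has boundary ratio $1/(8\Delta)$. Draw $\theta$ and the noise as in Lemma~\ref{lem:density}, and let $o_i=20\Delta i$. A record $x\in\R^N$ is encoded by the points $o_i+x_i$ and $o_i+x_i+\Delta$ on the line, for $i\in[k']$, together with the point $0$ if $k$ is odd. The database is partitioned by $\Delta$-far balls of radius $1$, so $\Pr[S]\ge1/2$.

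Given $Y$ and a record $x$, let $o_i+b_i$ be the right endpoint of the intersection of the line with the cell that contains $o_i+x_i$. If there is no such cell or no finite endpoint, set $b_i=0$. Let $\varphi$ be the uniform density on $\prod_i[b_i-\Delta-1,b_i+1]$. It is common on $S$. On $S$ we have $z_{1,i}\le b_i\le z_{1,i}+\Delta$ and $|z_{1,i}-\theta_i|\le1$, so $\varphi(\theta)^{1/N}=1/(\Delta+2)$. By Lemma~\ref{lem:density},
\[
\frac1{3\Delta}\le\frac1{2(\Delta+2)}\le\frac1{8\Delta}+9t\sqrt{L/N}.
\]
Hence $t=\Omega(\sqrt{k/L}/\Delta)$, and the claim follows from \eqref{eq:groups}.
\end{proof}

\begin{claim}[Clusters scattered in a cube]\label{clm:high}
For every $d\ge2$, we have $n=\Omega\big(\sqrt{k\min\{d,\log k\}L}/(\eps\Delta)\big)$.
\end{claim}
\begin{proof}
Let $m=\min\{d,\lfloor\log k/\log1000\rfloor\}$ and $N=km$. Then $m\ge2$, $k^{1/m}\ge1000$ and $N\le kL$. We have to show that $n=\Omega(\sqrt{NL}/(\eps\Delta))$. If $N<L$, this follows from Claim~\ref{clm:pack}, so assume $N\ge L$. Let $R=1000\Delta k^{1/m}$, write vectors in $\R^N$ as $k$ blocks in $\R^m$, and let
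\[
\cD=\big\{(\theta^1,\dots,\theta^k)\in([0,R]^m)^k:\ \norm{\theta^i-\theta^{i'}}\ge\Delta\sqrt m\text{ for all }i\ne i'\big\}.
\]
Draw $\theta$ and the noise as in Lemma~\ref{lem:density}, and encode a record by the unordered tuple of its blocks. The balls $B(\theta^i,\sqrt m)$ are $\Delta$-far and partition the database, so $\Pr[S]\ge1/2$.

\emph{The boundary ratio.} The unit ball in $\R^s$ has volume at most $(2\pi e/s)^{s/2}$. Hence a ball of radius $\Delta\sqrt m$ in $\R^m$ has volume at most $(6\Delta)^m$. Its projection along a coordinate has $(m-1)$-dimensional volume at most $(6\Delta)^{m-1}$, since $m/(m-1)\le2$ and $\sqrt{4\pi e}<6$. Fix pairwise separated positions for all blocks but one. The set of allowed positions for the remaining block has volume at least $R^m-k(6\Delta)^m\ge R^m/2$. Placing the blocks one at a time, the same bound shows that $\vol(\cD)>0$.

On a coordinate line of the remaining block, the number of allowed intervals is at most one plus the number of forbidden balls that the line meets. The integral of this number over the other $m-1$ coordinates of the block is at most $R^{m-1}+k(6\Delta)^{m-1}$. Integrating both bounds over the fixed blocks, we see that $\cD$ has boundary ratio at most
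\[
\frac{R^{m-1}+k(6\Delta)^{m-1}}{R^m/2}=\frac{2k^{-1/m}+2(0.006)^{m-1}}{1000\Delta}\le\frac{14}{10^6\Delta}.
\]

\emph{The density.} Let $Q=[-1,R+1]^m$, so that all records lie in $Q^k$. Given $Y$ and a record $x\in Q^k$ whose blocks lie in distinct cells $V_1,\dots,V_k$, let $K(Y,x)=\prod_i(V_i\cap Q)$. In all other cases, let $K(Y,x)=Q^k$. Cells are open, so $K=K(Y,x)$ has positive volume. For a fresh noise vector $g$, define
\[
\varphi(\vartheta)=\frac{\Pr_g[\vartheta+g\in K]}{\vol(K)}\qquad(\vartheta\in\R^N).
\]
This is a bounded probability density with bounded support, and it is common on $S$. On $S$, the sets $V_i\cap Q$ are disjoint subsets of $Q$. The AM--GM inequality gives $\vol(K)\le(\vol(Q)/k)^k$, and so
\[
\vol(K)^{1/N}\le2Rk^{-1/m}=2000\Delta .
\]
By Claim~\ref{clm:rare}, the event
\[
\theta+g_1\in K(Y,z_2)\quad\text{and}\quad\Pr_g[\theta+g\in K(Y,z_2)]\le\delta
\]
has probability at most $2/k\le1/4$. Its first condition always holds on $S$. So with probability at least $1/4$, the event $S$ occurs and $\varphi(\theta)^{1/N}\ge e^{-L/N}/(2000\Delta)\ge1/(2000e\Delta)$. Lemma~\ref{lem:density} now gives
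\[
\frac{40}{10^6\Delta}\le\frac1{8000e\Delta}\le\frac{14}{10^6\Delta}+9t\sqrt{L/N}.
\]
Hence $t=\Omega(\sqrt{N/L}/\Delta)$, and the claim follows from \eqref{eq:groups}.
\end{proof}

\subsection{The Third Term}

\begin{claim}[Clusters that force a margin]\label{clm:margin}
$n=\Omega\big(\sqrt{k\min\{d,\log(1/\eps)\}L}/(\eps\Delta^2)\big)$.
\end{claim}
\begin{proof}
Let $m^*=\min\{d,\log(1/\eps)\}$. If $m^*\le50\log k$, then $m^*\le50\min\{d,\log k\}$, and Claims~\ref{clm:line} and~\ref{clm:high} suffice. Otherwise, let $m=\lfloor m^*/2\rfloor$ and $N=k'm$. Then $20\log k\le m\le L$, and $5^m\le1/\eps\le n$ by Claim~\ref{clm:pack}. We have to show that $n=\Omega(\sqrt{NL}/(\eps\Delta^2))$. By \eqref{eq:groups}, we may assume $t\le N$.

\emph{The instance.} The unit sphere of $\R^m$ has a $1/2$-net of size at most $5^m$. Hence there are unit vectors $v_1,\dots,v_n\in\R^m$ such that $\max_u\ip{w,v_u}\ge1/2$ for every unit vector $w\in\R^m$. Let $\sigma=4\Delta$, $\theta\sim\cN(0,\sigma^2I_N)$ and $g_j\sim\cN(0,I_N)$. Write vectors in $\R^N$ as $k'$ blocks in $\R^m$, and let $o_i=10\sigma\sqrt m\,i\,\mathbf e_1$. The tuple at position $u$ of group $j$ consists of the points
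\[
o_i+\sqrt m\,v_u\qquad\text{and}\qquad o_i+z_j^i\qquad(i\in[k']),
\]
together with the origin if $k$ is odd.

Suppose that $\norm{g_j^i}\le2\sqrt m$ and $\sigma\sqrt m/2\le\norm{\theta^i}\le2\sigma\sqrt m$ for all $i,j$. Then the balls of radius $2\sqrt m$ around the points $o_i$ and $o_i+\theta^i$, and around the origin if $k$ is odd, are $\Delta$-far and partition the database. By Fact~\ref{fact:conc}, the supposition fails with probability at most $2(t+1)k'e^{-m/4}\le k^2me^{-m/4}\le1/2$. Hence $\Pr[S]\ge1/4$.

\emph{The margin.} Given $Y$ and a record $x$, let $y_i$ and $y_i'$ be the points of $Y$ whose cells contain $o_i+\sqrt m\,v_1$ and $o_i+x^i$, respectively. Let $w^i$ be the projection of $y_i'-y_i$ onto $\R^m$, scaled to unit length. Set $w^i=0$ if this is undefined. The vector $w=(w^1,\dots,w^{k'})$ is common on $S$, and $\norm w\le\sqrt{k'}$. On $S$, the bisector of $y_i$ and $y_i'$ strictly separates the two clusters, so $\ip{y_i'-y_i,\ z_j^i-\sqrt m\,v_u}>0$ for all $j,u$. In particular, $w^i$ is a unit vector and $\ip{w^i,z_j^i}\ge\sqrt m/2$. Thus on $S$,
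\[
\ip{w,z_j}\ge k'\sqrt m/2\qquad\text{for every }j.
\]

\emph{The correlation with the noise.} The posterior mean is $\E[\theta\mid z]=\frac{\sigma^2}{1+t\sigma^2}\sum_jz_j$, and $Y$ is independent of $\theta$ given $z$. Hence $\E[\sum_jg_j\mid z,Y]=\frac1{1+t\sigma^2}\sum_jz_j$. Since $\one_Sw$ is a function of $(z,Y)$,
\begin{equation}\label{eq:corr}
\sum_j\E[\one_S\ip{w,g_j}]\ge\frac14\cdot\frac t{1+t\sigma^2}\cdot\frac{k'\sqrt m}2\ge\frac{k'\sqrt m}{16\sigma^2}.
\end{equation}
To bound the $j$-th summand from above, compute $w$ from a record other than $z_j$. By Fact~\ref{fact:conc} and Claim~\ref{clm:rare}, the event $\ip{w,g_j}>\sqrt{2k'L}$ has probability at most $2/k$. Since $\E\norm{g_j}^2=N$ and $2N/k\le m\le L$, the Cauchy--Schwarz inequality gives
\[
\E[\one_S\ip{w,g_j}]\le\sqrt{2k'L}+\sqrt{k'}\sqrt{2N/k}\le3\sqrt{k'L}.
\]
Comparing with \eqref{eq:corr}, we get $t\ge\sqrt{N/L}/(48\sigma^2)$. The claim follows from \eqref{eq:groups}.
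\end{proof}

Claims~\ref{clm:pack}, \ref{clm:line}, \ref{clm:high} and~\ref{clm:margin} show that $n$ is at least a constant times each term of \eqref{eq:nstar}. This proves the second part of Theorem~\ref{thm:main}.

\section{Conclusion}

We determined the number of tuples needed for private $k$-tuple clustering up to a constant factor, as a function of $k$, $d$, $\Delta$, $\eps$ and $\delta$. Three questions remain. Our lower bound assumes $\delta\le(\eps/k)^2$, and we do not determine the answer for larger $\delta$. The constant in our upper bound grows as $\Delta$ approaches $4$, and we do not know its best dependence on $\Delta-4$. Finally, the constants in our analysis are large, and we have not tested whether the algorithms are competitive in practice.

\end{document}
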